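\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof that Leftmost Leaves\\ Is Not Obviously Manipulable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ortega and Segal-Halevi showed that the \emph{leftmost leaves} cake-cutting mechanism is proportional and not obviously manipulable. We derive their whole theorem from one inequality: in the eyes of a truthful agent, the remaining cake per remaining agent does not fall in any period in which he takes part. The proof needs no case analysis of manipulations and no sequence of adversarial cuts. It covers any number of agents, all non-atomic utilities and every period of the mechanism. As in the original definition, best and worst cases are taken over all types of the opponents. An example shows that the result fails if these types must also agree with the opponents' earlier losing cuts.
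\end{abstract}

\section{Introduction}

Since \citet{steinhaus}, the basic goal in dividing a cake among $n$ agents has been \emph{proportionality}: everyone should get at least $1/n$ of the cake by his own measure. No deterministic mechanism achieves this while making honesty a dominant strategy \citep{bu}. A more modest aim, due to \citet{troyan}, is that no lie should improve an agent's worst case or his best case. A mechanism with this property is \emph{not obviously manipulable} (NOM). The main theorem of \citet[Theorem 2]{osh} is that a discrete moving knife procedure, \emph{leftmost leaves}, is both proportional and NOM.

Their proof goes through the periods of the mechanism three times. The first pass bounds the utility of a truthful agent from below. The second separates lies into cuts that are too short and cuts that are too long, and answers the latter with opposing cuts chosen period by period. The third builds a sequence of tiny opposing cuts to obtain the best case.

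In this note we show that the first pass is enough. Its inequality yields proportionality and, with no further work, a second fact: the \emph{last piece} of the cake is a fair share for \emph{both} of the last two agents, provided they are truthful. The first fact settles the worst case, and the two together settle the best case. Each time we fix one type for all the opponents and look only at the final allocation.

\section{Related Literature}

Three ingredients of our proof come from earlier work.

The first is the inequality behind proportionality. It is the classical argument for the last diminisher and moving knife procedures \citep{steinhaus,dubins}, and it appears in Lemma 1 of \citet{osh}. We prove it again below.

The second is to confront a liar with opponents who have his true utility. \citet[Lemma 3]{osh} do this for direct-revelation mechanisms, although not in the proof of their main theorem. \citet{hill} had used identical utilities to show that every fair procedure is strategy-proof in the weak sense of \citet{brams}, and \citet[Lemma 1]{psomas} use them for indivisible goods.

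The third is to let the opponents want only a sliver of the cake. \citet{osh} combine this idea with a description of the successive cuts in their Lemma 2, and with Pareto-optimality, which leftmost leaves lacks, in their Lemma 4.

What we add is the observation about the last piece. It replaces both the description of the cuts and Pareto-optimality, so that the entire theorem rests on a single inequality.

In closely related work, \citet[Theorem 44 of the arXiv version]{bu} show that the Dubins--Spanier procedure is NOM as a direct-revelation mechanism, a setting in which reports are compared only before play begins. Our comparison of proofs, and our numbering, refer to the 2019 text of Ortega and Segal-Halevi. We have not consulted the proofs in its journal version, nor the proof of Theorem 44.

\section{Model}

\subsection{Agents and types}

The cake $[0,1]$ is to be partitioned among $n\ge 2$ agents. The \emph{type} of agent $i$ is his utility $u_i$, a non-atomic probability measure on the cake. Thus endpoints of intervals do not matter, and $u_i([x,y])$ is continuous in $y$.

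\subsection{Mechanisms}

A mechanism $M$ questions the agents and then partitions the cake. An agent may lie, but his answers must be those of some type, which we call his \emph{report}. We write $M_i(v_i,v_{-i})$ for the piece of agent $i$ when he reports $v_i$ and the others report $v_{-i}$. The mechanism is \emph{proportional} if $u_i(M_i(u_i,v_{-i}))\ge 1/n$ for all $i$, $u_i$ and $v_{-i}$.

\subsection{Manipulations}

The mechanism is \emph{NOM} if, for every agent $i$, type $u_i$ and report $v_i$,
\begin{align}
\inf_{v_{-i}} u_i(M_i(v_i,v_{-i})) &\le \inf_{v_{-i}} u_i(M_i(u_i,v_{-i})), \label{eq:inf}\\
\sup_{v_{-i}} u_i(M_i(v_i,v_{-i})) &\le \sup_{v_{-i}} u_i(M_i(u_i,v_{-i})), \label{eq:sup}
\end{align}
where $v_{-i}$ ranges over all type profiles of the other agents. This is the definition of \citet{osh}.\footnote{They impose the inequalities only on reports that are profitable against some $v_{-i}$. Every other report satisfies them automatically.}

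\section{Results}

Let $x^0=0$. At the start of period $t\in\{1,\dots,n\}$ of \textbf{leftmost leaves}, $n-t+1$ agents are present and the cake $[x^{t-1},1]$ remains. For any agent $j$, present or not, we call
\[
s_j^t=\frac{u_j([x^{t-1},1])}{n-t+1}
\]
his \emph{share} in period $t$. The rules are the following.
\begin{itemize}
\item In a period $t<n$, the agents present are questioned simultaneously. Agent $j$ is asked for his \emph{cut}, the smallest $y\ge x^{t-1}$ with $u_j([x^{t-1},y])=s_j^t$. The smallest answer is $x^t$, and the agent who gave it leaves with $[x^{t-1},x^t]$. Ties go to the lowest index.
\item In period $n$, the only agent present leaves with the \emph{last piece} $L=[x^{n-1},1]$.
\end{itemize}

\begin{theorem}[\citealp{osh}]
\label{thm:main}
Leftmost leaves is proportional and NOM. Moreover, at the start of any period $t<n$, inequalities \eqref{eq:inf} and \eqref{eq:sup} hold in the rest of the mechanism for every agent present, with $v_{-i}$ ranging over all type profiles of the other agents present.
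\end{theorem}

NOM is the case $t=1$ of the second sentence. We include the later periods because the original proof treats them too. Remark \ref{rem:history} examines what happens when the earlier play is used to narrow down the opponents' types.

\section{Proof of Theorem \ref{thm:main}}

We need one lemma.

\begin{lemma}
\label{lem:share}
Suppose that agent $j$ is present in period $t<n$ and is truthful from then on. Whatever the others do,
\begin{enumerate}
\item[(a)] he values his own piece at $s_j^t$ or more;
\item[(b)] if he is present in period $n-1$, he values $L$ at $s_j^t$ or more.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a period $r\ge t$ in which $j$ cuts. He values the remaining cake at $(n-r+1)s_j^r$. The piece removed, whoever takes it, ends at or before his cut, so he values it at $s_j^r$ or less. At least $(n-r)s_j^r$ is left, that is,
\[
s_j^{r+1}\ge s_j^r .
\]
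Both claims follow, since his own piece is worth exactly his share in the period in which he leaves, and $L$ is worth $s_j^n$.
\end{proof}

Part (a) with $t=1$ is proportionality. Now fix a period $t<n$, with $k\ge2$ agents present and remaining cake $[a,1]$. Fix one of these agents, $i$, and let $V=u_i([a,1])$. We may assume $V>0$, since otherwise both sides of \eqref{eq:inf} and \eqref{eq:sup} are zero.

\medskip\noindent\emph{Worst case.} Let all $k-1$ opponents have type $u_i$. Whatever $i$ reports, by (a) each of them gets a piece of $u_i$-value at least $V/k$, which leaves at most $V/k$ for $i$. By (a) again, truth-telling guarantees him $V/k$. This proves \eqref{eq:inf}.

\medskip\noindent\emph{Best case.} Given $0<\epsilon<V/k$, choose $b>a$ with $u_i([a,b])=\epsilon$. Let $i$ be truthful, and let every opponent's type be uniform on $[a,b]$. One of the two agents present in period $n-1$ is an opponent. By (b) this opponent values $L$ positively, so $L$ contains $[b,1]$. The rest of $[a,1]$ is then worth at most $\epsilon<V/k$ to $i$, so by (a) it is $i$ who receives $L$. Hence truth-telling can yield at least $V-\epsilon$ for arbitrarily small $\epsilon$, while no report can yield more than $V$. This proves \eqref{eq:sup}, and the theorem. \qed

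\medskip
The two remarks below are not needed for the proof.

\begin{remark}
\label{rem:general}
For $t=1$, the last two paragraphs use only two features of the mechanism. It is proportional, and under truthful play some agent receives an interval $[x,1]$ that at least two agents value positively. Every mechanism with these features is therefore NOM.

One example is the variant of the procedure of \citet{even} that \citet{osh} state to be NOM, omitting the proof. Let $n$ be a power of two. When $m\ge 2$ agents share an interval, each cuts it into two halves of equal value, and it is split at the $(m/2)$-th smallest cut. The $m/2$ agents with the smallest cuts (ties broken by index) recursively share the left part, and the others share the right part. A truthful agent always moves to a part worth at least half of the interval to him, so the mechanism is proportional. Under truthful play, the rightmost piece arises when two agents split an interval, worth at least $2/n$ to each, at the smaller of their cuts. Both value that piece at $1/n$ or more.
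\end{remark}

\begin{remark}
\label{rem:history}
In a later period, one might let $v_{-i}$ range only over types that agree with the earlier play. Theorem \ref{thm:main} survives if the types must agree with \emph{who left with which piece}. In the worst case, give the opponents the restriction of $u_i$ to $[a,1]$, divided by $V$; this changes none of their cuts from period $t$ on. All opponents used in the proof then value $[0,a]$ at zero. In every earlier period they would have cut strictly to the right of $a$, so the same agents would have left with the same pieces.

If the types must also agree with the earlier \emph{losing cuts}, the statement becomes false. Let $n=3$, let $u_1$ be uniform on $[0,1]$, and suppose that the first cuts of agents $1,2,3$ are $1/3$, $0.1$ and $0.9$. Agent 2 leaves with $[0,0.1]$. Any type that explains the cut of agent 3 values $[0.1,0.9]$ at no more than $1/3$ and $[0.9,1]$ at $2/3$, so its next cut exceeds $0.9$. Agent 1 thus gets $0.45$ for sure by cutting truthfully at $0.55$, and $0.8$ for sure by cutting at $0.9$. This lie is consistent with his first answer: both come from the type that spreads masses $1/3$, $13/60$ and $9/20$ uniformly over $[0,1/3]$, $[1/3,0.9]$ and $[0.9,1]$. Neither the definition of NOM in \citet{osh} nor their proof of the theorem restricts types in this way.
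\end{remark}

\section{Conclusion}

Leftmost leaves is NOM for the same reason that it is proportional: cutting at the smallest answer never lowers the share of an agent who answered truthfully. Opponents who have an agent's own tastes hold him to his share whatever he reports. Opponents who want only a sliver at the left end leave him almost everything when he tells the truth.

\begin{thebibliography}{99}

\bibitem[Brams et~al.(2006)]{brams}
Brams, S.~J., M.~A. Jones, and C.~Klamler (2006): ``Better ways to cut a cake,'' \emph{Notices of the AMS}, 53, 1314--1321.

\bibitem[Bu et~al.(2023)]{bu}
Bu, X., J.~Song, and B.~Tao (2023): ``On existence of truthful fair cake cutting mechanisms,'' \emph{Artificial Intelligence}, 319, 103904. arXiv:2104.07387.

\bibitem[Dubins and Spanier(1961)]{dubins}
Dubins, L.~E. and E.~H. Spanier (1961): ``How to cut a cake fairly,'' \emph{American Mathematical Monthly}, 68, 1--17.

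\bibitem[Even and Paz(1984)]{even}
Even, S. and A.~Paz (1984): ``A note on cake cutting,'' \emph{Discrete Applied Mathematics}, 7, 285--296.

\bibitem[Hill(2008)]{hill}
Hill, T.~P. (2008): ``Counterexamples in cake-cutting,'' arXiv:0807.2277.

\bibitem[Ortega and Segal-Halevi(2019)]{osh}
Ortega, J. and E.~Segal-Halevi (2019): ``Obvious manipulations in cake-cutting,'' arXiv:1908.02988. Journal version: \emph{Social Choice and Welfare}, 59 (2022), 969--988.

\bibitem[Psomas and Verma(2022)]{psomas}
Psomas, A. and P.~Verma (2022): ``Fair and efficient allocations without obvious manipulations,'' in \emph{Advances in Neural Information Processing Systems}, 35. arXiv:2206.11143.

\bibitem[Steinhaus(1948)]{steinhaus}
Steinhaus, H. (1948): ``The problem of fair division,'' \emph{Econometrica}, 16, 101--104.

\bibitem[Troyan and Morrill(2020)]{troyan}
Troyan, P. and T.~Morrill (2020): ``Obvious manipulations,'' \emph{Journal of Economic Theory}, 185, 104970.

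\end{thebibliography}

\end{document}
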